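\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\To}{\rightrightarrows}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily The Br\'ezis--Crandall--Pazy theorem\\ in general Banach spaces}
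\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Br\'ezis, Crandall and Pazy proved that, in a reflexive space, the sum of maximally monotone operators $A$ and $B$ is maximally monotone if $B$ has $A$-bound less than one. Bauschke, Borwein, Wang and Yao showed that the conjugation formula behind the convex-analytic proofs of sum theorems can fail under this hypothesis.

We prove by a direct argument that the theorem holds in every Banach space when $A$ is of type (D), for an arbitrary maximally monotone $B$. It even suffices that $A+B$ is monotone and that $B$ has a weak continuity property. For linear relations $A$ that need not be of type (D), we show that the theorem holds exactly in the quasi-reflexive spaces. Every other space carries a counterexample in which both operators are skew and linear and the relative bound is zero. We also give a nonreflexive form of Simons' generalization of the theorem.
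\end{abstract}

\section{Introduction}

In what follows, $X$ is a real Banach space, not necessarily reflexive, with dual $X^*$. We regard $X$ as a subspace of $X^{**}$ and write $\scal{\cdot}{\cdot}$ for the pairing of $X^{**}$ with $X^*$. The space $X$ is \emph{quasi-reflexive} if $\dim X^{**}/X<\infty$.

The graph, domain and range of a set-valued operator $A\colon X\To X^*$ are written $\gra A$, $\dom A$ and $\ran A$. A point $(z,z^*)\in X^{**}\times X^*$ is \emph{monotonically related to} $\gra A$ if
\[
\scal{z-x}{z^*-x^*}\geq0,\quad\forall(x,x^*)\in\gra A.
\]
The operator $A$ is \emph{monotone} if each point of $\gra A$ has this property, and \emph{maximally monotone} if, in addition, no other point of $X\times X^*$ has it. Following Gossez \cite{Go1}, a maximally monotone $A$ is \emph{of type (D)} if every point of $X^{**}\times X^*$ that is monotonically related to $\gra A$ is the weak$^*\times$norm limit of a bounded net in $\gra A$. This is automatic when $X$ is reflexive. We call $A$ a \emph{linear relation} if its graph is a linear subspace, and \emph{skew} if moreover $\scal{x}{x^*}=0$ on its graph. General background can be found in \cite{Si2}.

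We write $d(\cdot,C)$, $\iota_C$ and $N_C=\partial\iota_C$ for the distance function, the indicator function and the normal cone operator of a set $C$. For $C\subseteq X^*$ and $v\in X$, we put $\sigma_C(v):=\sup_{x^*\in C}\scal{v}{x^*}$. The \emph{Fitzpatrick function} of $A$ is
\[
F_A(z,z^*):=\sup_{(x,x^*)\in\gra A}\big(\scal{z}{x^*}+\scal{x}{z^*}-\scal{x}{x^*}\big).
\]
Products of Banach spaces carry the Euclidean product norm. For $p=(x,x^*)$, we set
\[
q(p):=\scal{x}{x^*},\qquad r(p):=\tfrac12\|p\|^2+q(p)\geq0.
\]
Finally, $\NN:=\{1,2,\ldots\}$ and
\[
|Ax|:=\inf\{\|x^*\|\mid x^*\in Ax\},\quad\text{with }\inf\varnothing=+\infty.
\]

\section{Relatively bounded perturbations}\label{s:prob}

In a reflexive space there are two classical conditions under which the sum of maximally monotone operators $A$ and $B$ is maximally monotone. One is Rockafellar's condition $\dom A\cap\inte\dom B\neq\varnothing$ \cite{Ro2}. The other is a nonlinear form of the Kato--Rellich condition, due to Br\'ezis, Crandall and Pazy \cite{BCP}: for every $R>0$ there are $k\in[0,1[$ and $c\geq0$ such that
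\begin{equation}\label{e:BCP}
|Bx|\leq k|Ax|+c\quad\text{whenever $x\in\dom A$ and $\|x\|\leq R$.}
\end{equation}
It needs no interior points, and so it applies to differential operators. We shall use the weaker, local version that Kato \cite{Ka} introduced for accretive operators. We say that $B$ is \emph{locally dominated by} $A$ if each point of $X$ has a neighbourhood $U$ and constants $k\in[0,1[$ and $c\geq0$ such that
\begin{equation}\label{e:dom}
|Bx|\leq k|Ax|+c,\quad\forall x\in U\cap\dom A.
\end{equation}
This entails $\dom A\subseteq\dom B$.

Much is now known about Rockafellar's condition without reflexivity. It is sufficient when both operators are of type (D) \cite[Lemma~3.5]{MS1}, and when $A$ is a linear relation \cite{BY}. Yang \cite{Ya} recently showed that it is not sufficient in general, and Bo\c t \cite{Bo} gave a counterexample in which one operator is a normal cone operator. Type (D) for just one summand therefore does not save Rockafellar's theorem.

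The proof for two operators of type (D) rests on a formula for the conjugate of the partial inf-convolution $F_A\Box_2F_B\colon(x,x^*)\mapsto\inf_{v^*}[F_A(x,v^*)+F_B(x,x^*-v^*)]$, namely
\[
(F_A\Box_2F_B)^*(z^*,z)=\min_{v^*\in X^*}\big[F_A^*(v^*,z)+F_B^*(z^*-v^*,z)\big].
\]
While answering a question of Simons on BC--functions, Bauschke, Borwein, Wang and Yao \cite[Example~5.2]{BBWY} found a pair on $\ell^2$ for which this formula fails. Their pair satisfies \eqref{e:BCP} with $k=0$. The usual route to nonreflexive sum theorems is thus unavailable for \eqref{e:BCP}. The original proof, which solves regularized equations, needs reflexivity. This leads us to the following question.

\begin{problem}\label{p:1}
Does the Br\'ezis--Crandall--Pazy theorem hold in every Banach space if the dominant operator $A$ is of type (D)?
\end{problem}

Some hypothesis on $A$ is needed, because in Yang's example $B$ is a bounded operator of rank one. The closest positive result we know is Yao's \cite{Yao}, which treats $A$ in the larger class (FPV) but requires $\dom B$ to have interior points.

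For linear relations, the classical constraint qualifications work in all Banach spaces, with no assumption of type (D); see \cite{BY} and Voisei's theorem \cite[Theorem~46.3]{Si2}. One might expect the same of \eqref{e:BCP}.

\begin{problem}\label{p:2}
In which Banach spaces does the theorem hold for all maximally monotone linear relations $A$?
\end{problem}

Simons \cite[Theorem~34.3]{Si2} derived the reflexive theorem from an a priori estimate; see also \cite[Fact~3.4]{BBWY}. For Fitzpatrick functions, his assumptions amount to
\begin{equation}\label{e:meet}
F_A(u,u_1^*)+F_B(u,u_2^*)<+\infty\quad\text{for some }(u,u_1^*,u_2^*)\in X\times X^*\times X^*,
\end{equation}
together with the existence, for every $R>0$, of $M>0$ such that the implication
\begin{equation}\label{e:Si}
\begin{gathered}
(x,a^*)\in\gra A,\quad (y,b^*)\in\gra B,\quad x\neq y,\quad \scal{x-y}{b^*}\geq\kappa\|x-y\|\,\|b^*\|,\\
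\|x\|+\|y\|+\|a^*+b^*\|+\|x-y\|\,\|b^*\|\leq R\quad\Rightarrow\quad\|b^*\|\leq M
\end{gathered}
\end{equation}
holds with $\kappa=1$.

\begin{problem}\label{p:3}
What remains of Simons' theorem in a nonreflexive space? In particular, does \eqref{e:BCP} preserve type (D)?
\end{problem}

Section~\ref{s:aux} lists the known results that we use. Section~\ref{s:main} answers Problem~\ref{p:1} affirmatively (Theorem~\ref{t:main}). Section~\ref{s:lin} shows that the spaces in Problem~\ref{p:2} are the quasi-reflexive ones (Theorem~\ref{t:lin}). Problem~\ref{p:3} is treated in Section~\ref{s:Si}.

\section{Auxiliary results}\label{s:aux}

The first fact follows directly from the definitions.

\begin{fact}\label{f:el}
Let $A\colon X\To X^*$.
\begin{enumerate}
\item If $A$ is maximally monotone, then its values are convex and weak$^*$ closed. If, in addition, $x_n\to x$ and $x_n^*\in Ax_n$ is a bounded sequence, then all weak$^*$ cluster points of $(x_n^*)$ lie in $Ax$.
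\item If $A$ is a maximally monotone linear relation, then $(\dom A)^\perp\subseteq A0$.
\item If $A$ is skew and $(y,y^*)$ is monotonically related to $\gra A$, then $\scal{y}{y^*}\geq0$, and $\scal{y}{x^*}+\scal{x}{y^*}=0$ for all $(x,x^*)\in\gra A$.
\item If $A$ is maximally monotone of type (D), then so is $x\mapsto\lambda L^*A(z+Lx)$ for every $\lambda>0$, every $z\in X$ and every isomorphism $L$ of $X$ onto itself.
\end{enumerate}
\end{fact}

\begin{fact}[Gossez; Marques Alves and Svaiter]\label{f:D}
\emph{(See \cite[Theorem~3.6]{MS1} and \cite[Theorem~4.4]{MS2}.)}
A monotone operator $A\colon X\To X^*$ with norm closed graph is maximally monotone of type (D) if and only if
\[
\inf_{w\in\gra A}r(w-p)=0,\quad\forall p\in X\times X^*.
\]
\end{fact}

\begin{fact}[Rockafellar; Gossez]\label{f:sub}
\emph{(See \cite{Go1,Si2}.)}
The subdifferential of a proper lower semicontinuous convex function on $X$ is maximally monotone of type (D).
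\end{fact}

\begin{fact}[Fenchel; Rockafellar]\label{f:Fen}
\emph{(See \cite{Ro1}.)}
Let $\psi$ and $\varphi$ be proper convex functions on a Banach space $E$, with $\varphi$ finite and continuous. If $\psi+\varphi\geq0$, then $\psi^*(e^*)+\varphi^*(-e^*)\leq0$ for some $e^*\in E^*$.
\end{fact}

The last two facts are needed only for the counterexamples in Section~\ref{s:lin}.

\begin{fact}[Davis and Johnson]\label{f:DJ}
\emph{(See \cite{DJ}, and \cite{Os} for this formulation.)}
If $X$ is not quasi-reflexive, then there are a basic sequence $(x_m)_{m\in\NN}$ in $X$ with $\inf_m\|x_m\|>0$ and a partition of $\NN$ into infinite sets $J_1,J_2,\ldots$ such that the vectors
\[
s_{i,t}:=\sum_{m\in J_i,\ m\leq t}x_m\qquad(i,t\in\NN)
\]
form a bounded set.
\end{fact}

\begin{fact}[Rosenthal]\label{f:Ros}
\emph{(See \cite{Ros}.)}
If $X$ has no subspace isomorphic to $\ell^1$, then every bounded sequence in $X$ has a weakly Cauchy subsequence.
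\end{fact}

\section{The main result}\label{s:main}

We neither regularize $B$ nor represent it by a convex function. Instead, we test a monotonically related point against points chosen from $\gra A$. The following two properties of a maximally monotone operator $A$ supply these points.

\begin{itemize}
\item[(R)] For every $z\in X\setminus\dom A$, every $\kappa\in\,]0,1[$ and all sufficiently small $\lambda>0$, there is $(x,a^*)\in\gra A$ with
\begin{equation}\label{e:R}
\scal{z-x}{\lambda a^*}\geq\tfrac\kappa2\big(\|z-x\|^2+\|\lambda a^*\|^2\big).
\end{equation}
\item[(T)] If $(z,a^*)\in\gra A$ and $v\in X$ satisfy $\scal{v}{a^*}=\sigma_{Az}(v)$, then there are positive numbers $t_n\to0$ and norm convergent sequences $v_n\to v$ and $a_n^*\to a^*$ with $a_n^*\in A(z+t_nv_n)$.
\end{itemize}

Property (R) provides approximate resolvents. It is a quantitative form of Simons' ``almost negative alignment'' \cite{Si2}. Property (T) says that $z$ can be approached along every direction that supports $Az$.

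\begin{proposition}\label{p:D}
Every maximally monotone operator of type (D) satisfies \emph{(R)} and \emph{(T)}.
\end{proposition}

\begin{proof}
(R): Let $z\notin\dom A$, $\kappa\in\,]0,1[$ and $\lambda>0$. The distance $\delta$ from $p:=(z,0)$ to the closed set $\gra(\lambda A)$ is positive. By Fact~\ref{f:el}(iv) and Fact~\ref{f:D}, some $w=(x,\lambda a^*)\in\gra(\lambda A)$ satisfies
\[
r(w-p)<\tfrac{1-\kappa}2\delta^2\leq\tfrac{1-\kappa}2\|w-p\|^2.
\]
This gives \eqref{e:R}.

(T): Apply Fact~\ref{f:D} to the operator $u\mapsto A(z+u/n)$. We obtain $v_n\in X$ and $a_n^*\in A(z+v_n/n)$ with $r(v_n-v,a_n^*-a^*)<1/n$. Monotonicity gives $\scal{v_n}{a_n^*-a^*}\geq0$, so
\begin{equation}\label{e:T}
\tfrac12\|v_n-v\|^2+\tfrac12\|a_n^*-a^*\|^2<\tfrac1n+\scal{v}{a_n^*-a^*}.
\end{equation}
Thus $(v_n)$ and $(a_n^*)$ are bounded, and $z+v_n/n\to z$. By Fact~\ref{f:el}(i), all weak$^*$ cluster points of $(a_n^*)$ lie in $Az$. Hence $\limsup_n\scal{v}{a_n^*}\leq\sigma_{Az}(v)=\scal{v}{a^*}$. Now \eqref{e:T} shows that $v_n\to v$ and $a_n^*\to a^*$.
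\end{proof}

\begin{lemma}\label{l:seq}
Let $A$ be maximally monotone and satisfy \emph{(R)}. Let $w\in X\setminus\dom A$ and $\kappa\in\,]0,1[$. Then there is a sequence $(x_n,a_n^*)$ in $\gra A$ such that $\|a_n^*\|\to\infty$,
\[
\scal{w-x_n}{a_n^*}\geq\kappa\|w-x_n\|\,\|a_n^*\|,\quad\text{and}\quad
\limsup_n\|w-x_n\|\leq\kappa^{-1}d(w,\dom A).
\]
\end{lemma}

\begin{proof}
Apply (R) at $w$ with a sequence $\lambda_n\downarrow0$, and put $s_n:=\|w-x_n\|>0$ and $\tau_n:=\lambda_n\|a_n^*\|$. Then
\begin{equation}\label{e:st}
\kappa s_n\tau_n\leq\tfrac\kappa2(s_n^2+\tau_n^2)\leq\lambda_n\scal{w-x_n}{a_n^*}\leq s_n\tau_n.
\end{equation}
This gives the first displayed assertion, and also $s_n\leq2\tau_n/\kappa$. If a subsequence of $(a_n^*)$ were bounded, then $x_n\to w$ along it, and Fact~\ref{f:el}(i) would give $w\in\dom A$. Hence $\|a_n^*\|\to\infty$.

Let $(y,y^*)\in\gra A$. By monotonicity, $\scal{w-x_n}{a_n^*}\leq\scal{w-y}{a_n^*}+\scal{y-x_n}{y^*}$. Combine this with \eqref{e:st} and with $\|w-y\|\tau_n-\frac\kappa2\tau_n^2\leq\frac1{2\kappa}\|w-y\|^2$ to get
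\[
\tfrac\kappa2s_n^2\leq\tfrac1{2\kappa}\|w-y\|^2+\lambda_n\big(\|w-y\|+s_n\big)\|y^*\|.
\]
So $(s_n)$ is bounded and $\limsup_ns_n\leq\|w-y\|/\kappa$. Take the infimum over $y$.
\end{proof}

We call $B\colon X\To X^*$ \emph{$A$-demiclosed} if its values are convex and weak$^*$ closed and the following holds: whenever $(x_n,a_n^*)\to(x,a^*)$ in norm within $\gra A$ and $b_n^*\in Bx_n$ is a bounded sequence, all weak$^*$ cluster points of $(b_n^*)$ lie in $Bx$. Such an operator need not be monotone.

\begin{theorem}\label{t:main}
Let $A\colon X\To X^*$ be maximally monotone. Assume that $A$ is of type (D) or, more generally, that it satisfies \emph{(R)} and \emph{(T)}. Let $B\colon X\To X^*$ be locally dominated by $A$.
\begin{enumerate}
\item If $B$ is $A$-demiclosed and $A+B$ is monotone, then $A+B$ is maximally monotone.
\item If $B$ is maximally monotone, then so is $A+B$.
\end{enumerate}
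\end{theorem}

\begin{proof}
(i): Let $(z,z^*)\in X\times X^*$ be monotonically related to $\gra(A+B)$. The hypotheses persist when $B$ is replaced by $x\mapsto Bx-z^*$, so we assume that $z^*=0$. Thus
\begin{equation}\label{e:rel}
\scal{z-x}{x^*}\leq0,\quad\forall(x,x^*)\in\gra(A+B).
\end{equation}

\emph{Step 1}: $z\in\dom A$.

Suppose not. Fix $(y,y^*)\in\gra(A+B)$, and let $z_1$ be the point of $[y,z]\cap\overline{\dom A}$ nearest to $z$. Let \eqref{e:dom} hold on the open ball $U$ with centre $z_1$ and radius $\rho>0$, and fix $\kappa\in\,]k,1[$. If $z_1=z$, put $w:=z$. Otherwise, choose $w\in[z_1,z]\setminus\{z_1\}$ with $(1+\kappa^{-1})\|w-z_1\|<\rho$. In both cases $w\notin\dom A$.

Take $(x_n,a_n^*)$ from Lemma~\ref{l:seq}. Since $d(w,\dom A)\leq\|w-z_1\|$, we have $x_n\in U$ for large $n$. For these $n$, choose $b_n^*\in Bx_n$ with $\|b_n^*\|\leq k\|a_n^*\|+c+1$. Then
\begin{equation}\label{e:big}
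\scal{w-x_n}{a_n^*+b_n^*}\geq\|w-x_n\|\big((\kappa-k)\|a_n^*\|-c-1\big).
\end{equation}

\emph{Case 1}: $z_1=z$. Since $x_n\neq z=w$, the right side of \eqref{e:big} is eventually positive. This contradicts \eqref{e:rel}.

\emph{Case 2}: $z_1\neq z$. Now $w\notin\overline{\dom A}$, so the right side of \eqref{e:big} tends to $+\infty$. Write $w=ty+(1-t)z$ with $t\in[0,1]$. By \eqref{e:rel} and the monotonicity of $A+B$, the left side is at most $t\scal{y-x_n}{y^*}$. This is bounded, and we again have a contradiction.

\emph{Step 2}: $0\in Az+Bz$.

Let $k$ and $c$ now be the constants of \eqref{e:dom} on a neighbourhood of $z$. Fix $a_0^*\in Az$ and $b_0^*\in Bz$, and put $m:=\|a_0^*+b_0^*\|$. Since $k<1$, there is $M\geq\|b_0^*\|$ with
\begin{equation}\label{e:M}
k(M+2m)+c<M.
\end{equation}
The set $K:=\{b^*\in Bz\mid\|b^*\|\leq M\}$ is nonempty, convex and weak$^*$ compact. Hence $C:=Az+K$ is convex and weak$^*$ closed. It suffices to show that $0\in C$.

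Suppose that $0\notin C$. Then $\delta:=d(0,C)\in\,]0,m]$. The function $\sigma_C$ is proper, lower semicontinuous and convex on $X$, with conjugate $\iota_C$. Facts~\ref{f:sub} and~\ref{f:D}, applied to $\partial\sigma_C$, give $v\in X$ and $u^*\in C$ such that $\scal{v}{u^*}=\sigma_C(v)$ and
\[
\tfrac12\|v\|^2+\tfrac12\|u^*\|^2+\sigma_C(v)<\tfrac12\delta^2.
\]
Since $\|u^*\|\geq\delta$, we get
\begin{equation}\label{e:neg}
\sigma_C(v)<0.
\end{equation}
Since $\sigma_C(v)\geq-\delta\|v\|\geq-\frac12\delta^2-\frac12\|v\|^2$, we also get $\|u^*\|\leq\sqrt2\,\delta\leq2m$.

Write $u^*=a^*+b^*$ with $a^*\in Az$ and $b^*\in K$. Then $\scal{v}{a^*}=\sigma_{Az}(v)$ and $\|a^*\|\leq M+2m$. Take $t_n$, $v_n$ and $a_n^*$ from (T), and put $x_n:=z+t_nv_n$. By \eqref{e:dom} and \eqref{e:M}, for large $n$,
\[
|Bx_n|\leq k\|a_n^*\|+c<M.
\]
Choose $b_n^*\in Bx_n$ with $\|b_n^*\|\leq M$, and let $b_\infty^*$ be a weak$^*$ cluster point of $(b_n^*)$. Because $B$ is $A$-demiclosed, $b_\infty^*\in K$. By \eqref{e:rel}, $\scal{v_n}{a_n^*+b_n^*}\geq0$. As $(v_n)$ and $(a_n^*)$ converge in norm, it follows that
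\[
0\leq\scal{v}{a^*+b_\infty^*}\leq\sigma_C(v).
\]
This contradicts \eqref{e:neg}.

(ii): By Fact~\ref{f:el}(i), $B$ is $A$-demiclosed. Apply (i).
\end{proof}

\begin{example}\label{ex:app}
The following statements hold in every Banach space.
\begin{enumerate}
\item Let $B$ be maximally monotone, and let $C\subseteq\dom B$ be a nonempty closed convex set on which $x\mapsto|Bx|$ is locally bounded. Then $B+N_C$ is maximally monotone.
\item Let $f$ and $g$ be proper, lower semicontinuous and convex. If $\partial g$ is locally dominated by $\partial f$, then $\partial(f+g)=\partial f+\partial g$.
\item Let $A$ be maximally monotone of type (D) and at most single-valued. Let $B\colon\dom A\to X^*$ be locally dominated by $A$ and continuous for the metric $\|x-y\|+\|Ax-Ay\|$. If $A+B$ is monotone, then it is maximally monotone.
\end{enumerate}
\end{example}

\begin{proof}
For (i) and (ii), use Fact~\ref{f:sub} and Theorem~\ref{t:main}(ii) with $A=N_C$ and $A=\partial f$, respectively. In (ii), $\partial(f+g)$ is a monotone extension of $\partial f+\partial g$. For (iii), use Theorem~\ref{t:main}(i).
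\end{proof}

\begin{remark}
Theorem~\ref{t:main}(ii) answers Problem~\ref{p:1}, and Example~\ref{ex:app}(i) contains the maximality assertion of \cite[Example~5.2]{BBWY}. The value $k=1$ cannot be allowed: take an unbounded skew-adjoint $A$ on a Hilbert space and $B=-A$. The sum need not be of type (D): take $A=0$ and let $B$ be Gossez's bounded skew operator on $\ell^1$ \cite{Go2}. In particular, the theorem cannot be proved by verifying the criterion of Fact~\ref{f:D} for $A+B$.

We have not found Theorem~\ref{t:main}(i) in the literature even for Hilbert spaces. The nearest results known to us \cite{CP,Ka,KK} concern accretive perturbations that are $m$-accretive or satisfy conditions of Lipschitz type.
\end{remark}

\section{Resolution of Problem~\ref{p:2}}\label{s:lin}

A maximally monotone linear relation on a quasi-reflexive space need not be of type (D); there is an example on the James space \cite{BBWY2}. We first show that the defect is at most quadratic in the distance to $X$.

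\begin{lemma}\label{l:quad}
Let $X$ be quasi-reflexive and let $A\colon X\To X^*$ be a maximally monotone linear relation. Then there is $\gamma\geq0$ such that
\[
\inf_{p\in\gra A}q(w-p)\leq\gamma\,d(w^{**},X)^2,\quad\forall w=(w^{**},w^*)\in X^{**}\times X^*.
\]
\end{lemma}

\begin{proof}
Let $\beta$ be the symmetric bilinear form on $X^{**}\times X^*$ with $\beta(p,p)=q(p)$. It is positive semidefinite on $G:=\gra A$. So there are a Hilbert space $H$ and a bounded linear map $j\colon G\to H$ with dense range such that $(jp\mid jp')=\beta(p,p')$. Put
\[
E:=X^{**}\times X^*\times H,\qquad E_0:=X\times X^*\times H,
\]
and define $[(w,h),(w',h')]:=\beta(w,w')-(h\mid h')$ on $E$. The map $\zeta\mapsto[\zeta,\cdot]$ is a bijection of $E$ onto $E_0^*$. Consider the closed subspaces
\[
L:=\{(p,jp)\mid p\in G\},\qquad V:=\{\zeta\in E\mid[\zeta,L]=\{0\}\},\qquad V_0:=V\cap E_0.
\]
Then $L\subseteq V_0$ and $\dim V/V_0\leq\dim X^{**}/X<\infty$. For $\zeta=(w,h)\in V$ and $p\in G$, we have
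\begin{equation}\label{e:sq}
q(w-p)=q(w)-2(h\mid jp)+\|jp\|^2=[\zeta,\zeta]+\|h-jp\|^2.
\end{equation}

If $\zeta=(w,h)\in V_0$ and $[\zeta,\zeta]\geq0$, then \eqref{e:sq} and maximality give $w\in G$. Taking $p=w$ then gives $\zeta\in L$. Therefore $-[\cdot,\cdot]$ induces a continuous inner product on the Banach space $N:=V_0/L$. Let $S\colon N\to N^*$ be the associated injective operator.

We claim that $S$ is onto. By the Hahn--Banach theorem, the map $V\to N^*$ induced by $\zeta\mapsto-[\zeta,\cdot]$ is onto. It sends $V_0$ onto $\ran S$. So $\ran S$ has finite codimension and, being the range of a bounded operator between Banach spaces, it is closed. Hence $S$ is bounded below. The Cauchy--Schwarz inequality gives $\|S\nu\|^2\leq\|S\|\scal{\nu}{S\nu}$ for $\nu\in N$. Thus the inner product defines an equivalent norm on $N$, and the claim follows from the Riesz representation theorem.

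By the claim, each element of $V$ is the sum of an element of $V_0$ and an element that is $[\cdot,\cdot]$-orthogonal to $V_0$. So $V=V_0\oplus W$ for a finite-dimensional subspace $W$ with $[W,V_0]=\{0\}$. Since $d(\cdot,E_0)$ is a norm on $W$, there is $\gamma\geq0$ with $[\zeta_1,\zeta_1]\leq\gamma\,d(\zeta_1,E_0)^2$ for all $\zeta_1\in W$.

Now let $w\in X^{**}\times X^*$. We may assume that $\inf_{p\in G}q(w-p)>-\infty$. Then $2\beta(w,p)-\|jp\|^2$ is bounded above on $G$. By homogeneity, $|\beta(w,p)|$ is at most a constant multiple of $\|jp\|$. Hence there is $h\in H$ with $\zeta:=(w,h)\in V$. Write $\zeta=\zeta_0+\zeta_1$ with $\zeta_0\in V_0$ and $\zeta_1\in W$. By \eqref{e:sq} and the density of $\ran j$,
\[
\inf_{p\in G}q(w-p)=[\zeta_0,\zeta_0]+[\zeta_1,\zeta_1]\leq\gamma\,d(\zeta_1,E_0)^2=\gamma\,d(w^{**},X)^2.\qedhere
\]
\end{proof}

\begin{proposition}\label{p:qr}
Every maximally monotone linear relation $A$ on a quasi-reflexive space satisfies \emph{(R)} and \emph{(T)}.
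\end{proposition}

\begin{proof}
(R): Let $z\notin\dom A$ and $\kappa\in\,]0,1[$. Let $\lambda>0$ satisfy $2\kappa\gamma\lambda<1-\kappa$, with $\gamma$ as in Lemma~\ref{l:quad}. Define
\[
\psi:=q+\iota_{\gra A-(z,0)},\qquad\varphi(u,u^*):=\tfrac\kappa2\big(\lambda^{-1}\|u\|^2+\lambda\|u^*\|^2\big).
\]
The function $\psi$ is convex because $A$ is linear and monotone. Suppose that no point of $\gra A$ satisfies \eqref{e:R}. Then $\psi+\varphi\geq0$, and Fact~\ref{f:Fen} gives $(y^*,y^{**})\in X^*\times X^{**}$ with
\[
\psi^*(y^*,y^{**})\leq-\alpha,\quad\text{where }\alpha:=\tfrac1{2\kappa}\big(\lambda\|y^*\|^2+\lambda^{-1}\|y^{**}\|^2\big).
\]
Consequently, for every $(x,a^*)\in\gra A$,
\begin{equation}\label{e:gap}
\scal{z+y^{**}-x}{y^*-a^*}\geq\alpha+\scal{y^{**}}{y^*}\geq(1-\kappa)\alpha.
\end{equation}
Lemma~\ref{l:quad} yields $(1-\kappa)\alpha\leq\gamma\|y^{**}\|^2\leq2\kappa\gamma\lambda\alpha$, so $\alpha=0$. Then \eqref{e:gap} and maximality give $(z,0)\in\gra A$, a contradiction.

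(T): Since $\sigma_{Az}(v)$ is finite, Fact~\ref{f:el}(ii) shows that every element of $(\dom A)^\perp$ vanishes at $v$. So there are $(v_n,v_n^*)\in\gra A$ with $v_n\to v$. Take $t_n:=1/(n+n\|v_n^*\|)$ and $a_n^*:=a^*+t_nv_n^*$.
\end{proof}

We turn to the converse. Let $I:=\NN\times\{0,1,2,\ldots\}$. A biorthogonal system $(e_{i,n},f_{i,n})_{(i,n)\in I}$ in $Z\times Z^*$, where $Z$ is a Banach space, will be called a \emph{summing array} if, for all $y\in Z$ and $y^*\in Z^*$,
\begin{itemize}
\item[(a)] $P_ly:=\sum_{i+n\leq l}\scal{y}{f_{i,n}}e_{i,n}\to y$ as $l\to\infty$;
\item[(b)] for each $i$, $\lim_n\scal{y}{f_{i,n}}=0$ and the series $\sum_n\scal{e_{i,n}}{y^*}$ converges.
\end{itemize}
The unit vectors of $c_0(I)$, with their coordinate functionals, are an example.

\begin{lemma}\label{l:array}
If $X$ is not quasi-reflexive, then there are a closed subspace $Y$ of $X$ and a bounded linear map $Q$ of $Y$ onto a Banach space $Z$ that has a summing array.
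\end{lemma}

\begin{proof}
If $X$ has a subspace $Y$ isomorphic to $\ell^1$, take $Z=c_0(I)$. Like every separable Banach space, it is a quotient of $\ell^1$.

Otherwise, use the notation of Fact~\ref{f:DJ}. By Fact~\ref{f:Ros} and a diagonal argument, there are positive integers $t_0<t_1<\cdots$ such that $(s_{i,t_l})_l$ is weakly Cauchy for every $i$. After passing to a subsequence, $]t_{l-1},t_l]$ meets each of $J_1,\ldots,J_l$. The vectors
\[
e_{i,n}:=s_{i,t_{i+n}}-s_{i,t_{i+n-1}}
\]
are nonzero and have disjoint supports with respect to $(x_m)$. Let $Y=Z$ be their closed span, and let $Q$ be the identity. Let $f_{i,n}$ be the restriction to $Z$ of the coefficient functional of one of the $x_m$ occurring in $e_{i,n}$. Then $P_l$ is the restriction of the $t_l$-th basis projection, which gives (a). The $f_{i,n}$ are uniformly bounded and the series in (b) telescopes, which gives (b).
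\end{proof}

In the next example, $A$ acts on each row of the array as a multiple of the inverse Gossez operator of Bueno and Svaiter \cite{BS}. This is a relative of the partial-sum operator in \cite[Fact~5.1]{BBWY}. The operator $B$ couples consecutive rows.

\begin{example}\label{ex:skew}
Suppose that $Z$ has a summing array; for instance, let $Z=c_0$. Then there are densely defined, single-valued, skew linear operators $A$ and $B$ from $Z$ to $Z^*$ with the following properties.
\begin{enumerate}
\item $A$ is maximally monotone.
\item $B$ is maximally monotone.
\item $\dom A\subseteq\dom B$, and for every $\eps>0$ there is $c\geq0$ such that $\|By\|\leq\eps\|Ay\|+c\|y\|$ for all $y\in\dom A$.
\item There is $z\in Z\setminus\dom A$ such that $(z,0)$ is monotonically related to $\gra(A+B)$. Thus $A+B$ is not maximally monotone.
\end{enumerate}
\end{example}

\begin{proof}
By (b) and uniform boundedness, each row has bounded partial sums. For each $i$, we may multiply $e_{i,0}$ by one positive number and all $e_{i,n}$ with $n\geq1$ by another, dividing the functionals accordingly. We can therefore assume that $\|e_{i,0}\|=2^{-i}$ and that
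\begin{equation}\label{e:norm}
\Big\|\sum_{m=n}^{n'}e_{i,m}\Big\|\leq\delta_i:=\frac{2^{-i}}{1+\|f_{i,0}\|+\|f_{i+1,0}\|}\quad\text{whenever }1\leq n\leq n'.
\end{equation}
Starting from $\mu_1:=1$, define
\[
g_i:=\mu_i(f_{i,0}-f_{i,1}),\qquad h_i:=f_{i+1,0},\qquad\mu_{i+1}:=2^i(1+\|g_i\|).
\]
For $y^*\in Z^*$, put $\tau_{i,n}(y^*):=\sum_{m\geq n}\scal{e_{i,m}}{y^*}$. Then
\begin{equation}\label{e:tail}
\lim_n\tau_{i,n}(y^*)=0,\qquad|\tau_{i,n}(y^*)|\leq\delta_i\|y^*\|\quad\text{for }n\geq1.
\end{equation}

(i): Consider the equations
\begin{equation}\label{e:A}
\mu_i\scal{y}{f_{i,n}}+\tau_{i,n}(y^*)+\tau_{i,n+1}(y^*)=0,\quad\forall(i,n)\in I.
\end{equation}
Let $\gra A$ consist of the solutions $(y,y^*)\in Z\times Z^*$ for which $\tau_{i,0}(y^*)=0$ for all $i$. Since $\scal{e_{i,n}}{y^*}=\tau_{i,n}(y^*)-\tau_{i,n+1}(y^*)$, every solution of \eqref{e:A} satisfies
\[
\scal{P_ly}{y^*}=\sum_{i=1}^l\mu_i^{-1}\big(\tau_{i,l-i+1}(y^*)^2-\tau_{i,0}(y^*)^2\big).
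\]
By (a), \eqref{e:tail} and dominated convergence,
\begin{equation}\label{e:form}
\scal{y}{y^*}=-\sum_{i\geq1}\mu_i^{-1}\tau_{i,0}(y^*)^2.
\end{equation}
Hence $A$ is skew. Direct substitution shows that
\begin{equation}\label{e:gen}
\big(e_{i,n}+e_{i,n+1},\ \mu_i(f_{i,n}-f_{i,n+1})\big)\in\gra A,\quad\forall(i,n)\in I.
\end{equation}

Let $(y,y^*)\in Z\times Z^*$ be monotonically related to $\gra A$. By Fact~\ref{f:el}(iii) and \eqref{e:gen}, the left side of \eqref{e:A} does not depend on $n$. It tends to $0$ as $n\to\infty$, so \eqref{e:A} holds. Since $\scal{y}{y^*}\geq0$, \eqref{e:form} forces $\tau_{i,0}(y^*)=0$ for all $i$. Thus $A$ is maximally monotone.

If $(0,y^*)\in\gra A$, then \eqref{e:A} shows inductively that all $\tau_{i,n}(y^*)$ vanish, so $y^*=0$. Hence $A$ is single-valued. By Fact~\ref{f:el}(ii), it is densely defined.

(ii): Define bounded skew operators by
\[
B_ly:=\sum_{i<l}\big(\scal{y}{g_i}h_i-\scal{y}{h_i}g_i\big).
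\]
Let $By$ be the weak$^*$ limit of $(B_ly)$, on the subspace where this limit exists. Then $B$ is skew.

For $u\in Z$, put $u_l:=P_lu+\scal{u}{f_{l,0}}e_{l,1}$. By (a) and \eqref{e:norm}, $u_l\to u$. The functionals $g_i$ and $h_i$ take the same values at $u_l$ as at $u$ when $i<l$, and they vanish at $u_l$ when $i\geq l$. So $u_l\in\dom B$ and $Bu_l=B_lu$. If $(y,y^*)\in Z\times Z^*$ is monotonically related to $\gra B$, then Fact~\ref{f:el}(iii) gives
\[
\scal{u}{B_ly}=-\scal{y}{Bu_l}=\scal{u_l}{y^*}\to\scal{u}{y^*},\quad\forall u\in Z.
\]
Thus $(y,y^*)\in\gra B$.

(iii): Let $y\in\dom A$. By \eqref{e:A} and $\tau_{i,0}(Ay)=0$,
\begin{equation}\label{e:gh}
\scal{y}{g_i}=\tau_{i,2}(Ay)=-\scal{e_{i,0}+e_{i,1}}{Ay},\qquad
\scal{y}{h_i}=-\mu_{i+1}^{-1}\tau_{i+1,1}(Ay).
\end{equation}
By \eqref{e:tail} and the choice of $\delta_i$ and $\mu_{i+1}$,
\begin{equation}\label{e:est}
|\scal{y}{g_i}|\,\|h_i\|\leq2^{-i}\|Ay\|,\qquad|\scal{y}{h_i}|\,(1+\|g_i\|)\leq2^{-i}\|Ay\|.
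\end{equation}
So $(B_ly)$ converges in norm, and $\|By\|\leq2^{2-l}\|Ay\|+\|B_l\|\,\|y\|$ for every $l$.

(iv): Put $z:=\sum_i(e_{i,0}+e_{i,1})$; the series converges absolutely. Then $\scal{z}{g_i}=0$ and $\scal{z}{h_i}=1$ for all $i$. The second estimate in \eqref{e:est} shows that $z\notin\dom A$. For $y\in\dom A$, \eqref{e:gh} gives
\[
\scal{z}{By}=\sum_i\scal{y}{g_i}=-\scal{z}{Ay}.
\]
As $A+B$ is skew, $\scal{z-y}{0-(Ay+By)}=0$ for all $y\in\dom A$.
\end{proof}

\begin{theorem}\label{t:lin}
For a Banach space $X$, the following are equivalent.
\begin{enumerate}
\item $X$ is quasi-reflexive.
\item $A+B$ is maximally monotone whenever $A\colon X\To X^*$ is a maximally monotone linear relation and $B\colon X\To X^*$ is maximally monotone and locally dominated by $A$.
\item $A+B$ is maximally monotone whenever $A,B\colon X\To X^*$ are maximally monotone skew linear relations such that, for every $\eps>0$, there is $c\geq0$ with $|Bx|\leq\eps|Ax|+c\|x\|$ for all $x\in\dom A$.
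\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Apply Proposition~\ref{p:qr} and Theorem~\ref{t:main}.

(ii)$\Rightarrow$(iii): This is a special case.

(iii)$\Rightarrow$(i): Suppose that $X$ is not quasi-reflexive. Take $Q\colon Y\to Z$ from Lemma~\ref{l:array}, and take $A$, $B$ and $z$ from Example~\ref{ex:skew}. For $T\in\{A,B\}$, define a skew linear relation $\widehat T\colon X\To X^*$ by
\[
\gra\widehat T:=\{(x,x^*)\in Y\times X^*\mid Qx\in\dom T,\ x^*|_Y=Q^*TQx\}.
\]
Let $(x,x^*)\in X\times X^*$ be monotonically related to this graph, which contains $\ker Q\times Y^\perp$. By Fact~\ref{f:el}(iii), $x\in Y$ and $x^*$ vanishes on $\ker Q$. Since $Q$ is onto, $x^*|_Y=Q^*y^*$ for some $y^*\in Z^*$, and $(Qx,y^*)$ is monotonically related to $\gra T$. So $y^*=TQx$. Hence $\widehat T$ is maximally monotone.

By the Hahn--Banach theorem, $|\widehat Tx|=\|Q^*TQx\|$ on $\dom\widehat T$. As $Q^*$ is bounded below, the pair $(\widehat A,\widehat B)$ satisfies the hypothesis of (iii). Choose $\widehat z\in Y$ with $Q\widehat z=z$. Then $(\widehat z,0)$ is monotonically related to $\gra(\widehat A+\widehat B)$, but $\widehat z\notin\dom\widehat A$. So (iii) fails.
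\end{proof}

\section{Resolution of Problem~\ref{p:3}}\label{s:Si}

Taken literally, Simons' theorem fails in every nonreflexive space, even for normal cone operators.

\begin{example}\label{ex:James}
Let $X$ be nonreflexive. Then there are normal cone operators $A$ and $B$ of closed convex sets that satisfy \eqref{e:meet}, and satisfy \eqref{e:Si} with $\kappa=1$ for all $R,M>0$, although $A+B$ is not maximally monotone.
\end{example}

\begin{proof}
By James' theorem \cite{Ja}, some $f\in X^*$ does not attain its norm. Choose $u\in X$ with $\scal{u}{f}=1$, and choose $v\in\ker f\setminus\{0\}$. Put
\[
C:=\{\alpha v+\beta u\mid\beta\geq\alpha^2\},\qquad A:=N_C,\qquad B:=N_{\ker f}.
\]
Then $\dom A\cap\dom B=\{0\}$, so \eqref{e:meet} holds. Since $\ran B=\RR f$, the premise of \eqref{e:Si} with $\kappa=1$ forces $b^*=0$. Every element of $A0+B0$ vanishes at $v$. So $(v,0)$ is monotonically related to $\gra(A+B)$ without belonging to it.
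\end{proof}

For operators of type (D), it is enough to replace exact alignment by approximate alignment. The proof combines the regularization of \cite{BCP,Si2} with an iteration of the kind used for Br\o ndsted--Rockafellar properties in \cite{MS0}.

\begin{theorem}\label{t:Si}
Let $A,B\colon X\To X^*$ be maximally monotone of type (D) and satisfy \eqref{e:meet}. Assume that, for every $R>0$, \eqref{e:Si} holds for some $\kappa\in\,]0,1[$ and $M>0$. Then $A+B$ is maximally monotone of type (D).
\end{theorem}

\begin{proof}
\emph{Step 1}: For each $\rho\geq0$ there is $M_\rho>0$ with the following property. If $p\in X\times X^*$, $\|p\|\leq\rho$ and $\eta>0$, then there are $(x,a^*)\in\gra A$ and $(y,b^*)\in\gra B$ such that $p':=(x,a^*+b^*)$ satisfies
\begin{equation}\label{e:claim}
\|p'\|\leq M_\rho,\quad\|b^*\|\leq M_\rho,\quad\|x-y\|<\eta,\quad r(p'-p)<\eta.
\end{equation}

By Fact~\ref{f:D}, the operator $(x,y)\mapsto Ax\times By$ is maximally monotone of type (D) on $X\times X$. Let $\lambda\in\,]0,1]$, and apply Fact~\ref{f:el}(iv) with $L(x,v):=(x,x+\lambda v)$. It shows that the points
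\[
W=\big((x,\lambda^{-1}(y-x)),\ (a^*+b^*,\lambda b^*)\big),\qquad(x,a^*)\in\gra A,\ (y,b^*)\in\gra B,
\]
also form the graph of such an operator. Write $p=(z,z^*)$ and $P:=((z,0),(z^*,0))$. By Fact~\ref{f:D}, we can choose $W$ with
\begin{equation}\label{e:W}
r(W-P)=r(p'-p)+r\big(\lambda^{-1}(y-x),\lambda b^*\big)<\lambda^2.
\end{equation}

Let $P_0:=((u,0),(u_1^*+u_2^*,\lambda u_2^*))$. By \eqref{e:meet}, there is a constant $m$, independent of $\lambda$ and $W$, such that
\[
q(W-P_0)=\scal{x-u}{a^*-u_1^*}+\scal{y-u}{b^*-u_2^*}\geq-m.
\]
With $s:=\|W-P\|$ and $t:=\|P-P_0\|$, this and \eqref{e:W} give $-m\leq1-\frac12s^2+st+\frac12t^2$. So $\|W\|$ is bounded in terms of $\rho$ alone. Hence $\|p'\|$, $\lambda^{-1}\|x-y\|$ and the sum in \eqref{e:Si} are at most some $R=R(\rho)$.

Take $\kappa$ and $M$ for this $R$. If the premise of \eqref{e:Si} holds, then $\|b^*\|\leq M$. Otherwise $\scal{x-y}{b^*}\leq\kappa\|x-y\|\,\|b^*\|$, and \eqref{e:W} yields $\frac{1-\kappa}2\lambda^2\|b^*\|^2<\lambda^2$. In both cases $\|b^*\|$ is bounded in terms of $\rho$ alone. Taking $\lambda$ small gives \eqref{e:claim}.

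\emph{Step 2}: For each $p_0\in X\times X^*$ there are points $p^\eps\in\gra(A+B)$, $0<\eps<1$, whose $B$-components can be chosen bounded, such that $r(p^\eps-p_0)\to0$ as $\eps\downarrow0$.

Put $M':=M_{\|p_0\|}$, $M'':=\max\{M',M_{M'+1}\}$ and $\eta_n:=4^{-n}\eps^2/(2+8M'')$. For $n\geq1$, apply Step~1 to $p_{n-1}$ and $\eta_n$, with $\rho=\|p_0\|$ if $n=1$ and $\rho=M'+1$ otherwise. This gives $(x_n,a_n^*)$, $(y_n,b_n^*)$ and $p_n:=(x_n,a_n^*+b_n^*)$. By the monotonicity of $A$ and $B$, for $n\geq1$,
\[
q(p_{n+1}-p_n)\geq\scal{(x_{n+1}-y_{n+1})-(x_n-y_n)}{b_{n+1}^*-b_n^*}\geq-4M''\eta_n.
\]
Thus $\frac12\|p_{n+1}-p_n\|^2\leq(1+4M'')\eta_n$, that is, $\|p_{n+1}-p_n\|\leq2^{-n}\eps$. In particular, $\|p_{n+1}\|\leq M'+1$, so the recursion can continue.

The sequence $(p_n)$ converges to some $p^\eps=(x,x^*)$ with $\|p^\eps-p_1\|\leq\eps$, and $y_n\to x$. Let $b^*$ be a weak$^*$ cluster point of $(b_n^*)$. By Fact~\ref{f:el}(i),
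\begin{equation}\label{e:dec}
b^*\in Bx,\qquad x^*-b^*\in Ax,\qquad\|b^*\|\leq M''.
\end{equation}
Finally, $r(p_1-p_0)<\eps$, $\|p_1\|\leq M'$, and $r$ is uniformly continuous on bounded sets. So $r(p^\eps-p_0)\to0$.

\emph{Step 3}: Conclusion.

Let $p_0\in X\times X^*$ be monotonically related to $\gra(A+B)$. Then $\frac12\|p^\eps-p_0\|^2\leq r(p^\eps-p_0)\to0$. The bound in \eqref{e:dec} does not depend on $\eps$, so Fact~\ref{f:el}(i), applied along $\eps=1/(n+1)$, gives $p_0\in\gra(A+B)$. Thus $A+B$ is maximally monotone. By Step~2 and Fact~\ref{f:D}, it is of type (D).
\end{proof}

\begin{corollary}
If $A,B\colon X\To X^*$ are maximally monotone of type (D) and satisfy the Br\'ezis--Crandall--Pazy condition \eqref{e:BCP}, then $A+B$ is maximally monotone of type (D).
\end{corollary}

\begin{proof}
Condition \eqref{e:meet} holds because $\varnothing\neq\dom A\subseteq\dom B$. Given $R$, take $k$ and $c$ from \eqref{e:BCP}, and fix $\kappa\in\,]k,1[$. Under the premise of \eqref{e:Si}, every $v^*\in Bx$ satisfies
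\[
\kappa\|x-y\|\,\|b^*\|\leq\scal{x-y}{b^*}\leq\scal{x-y}{v^*}.
\]
Hence $\kappa\|b^*\|\leq|Bx|\leq k\|a^*\|+c\leq k(\|b^*\|+R)+c$. So $\|b^*\|\leq(kR+c)/(\kappa-k)$, and Theorem~\ref{t:Si} applies.
\end{proof}

\end{document}
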